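\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\tr}[1]{\operatorname{Tr}\left(#1\right)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\newcommand{\hrho}{\widehat\rho}
\newcommand{\trho}{\widetilde\rho}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\LARGE\bf Continuous-time Quantum Error Correction near the Measurement Rate with Noise-assisted Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

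\begin{document}
\maketitle

\begin{abstract}
Cardona, Sarlette and Rouchon showed that Brownian controls with adjustable gain exponentially stabilize the three-qubit bit-flip code, and suggested that the closed-loop rate could approach the measurement rate $r_*$. We prove this for every qubit stabilizer code, any positive detection efficiencies, and any Pauli control Hamiltonians that generate the syndromes. As in their theorem, the model is exact and no new errors occur during the correction. For every noise gain $\bs>0$, an explicit hysteresis law on the syndrome populations gives convergence in mean at the rate $(1/r_*+5/\bs^2)^{-1}$, with an explicit but large prefactor. A classical reduced filter suffices. Among noise-assisted laws computed from the measurement record, this rate is optimal as $\bs\to\infty$, and optimal within a factor $6$ at every gain. At the cost of a larger prefactor, and with the same rate, the closed loop also implements any prescribed Pauli decoder to any prescribed accuracy.
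\end{abstract}

\section{Introduction}

Quantum error correction (QEC) stores information in a subspace of a larger system, detects departures from this subspace by measuring syndromes, and undoes them by feedback \cite{NC}. When the syndromes are monitored weakly and continuously \cite{ADL}, detection takes time. Without feedback, the state collapses onto a random syndrome subspace, exponentially in mean, at a rate $r_*$ called the \emph{measurement rate}. Feedback must make it converge to the code space instead. How much speed does this cost?

Cardona, Sarlette and Rouchon \cite{CSR19} introduced \emph{noise-assisted feedback}, in which the control Hamiltonians are driven by Brownian motions and the controller only sets their gains. They proved exponential convergence in mean for the three-qubit bit-flip code. With measurement strengths $\Gamma$ and efficiencies $\eta$, their certified rate is at most $4\sqrt2(1-\alpha)^2\eta\Gamma$ whatever the gain, where $\alpha\in(\frac12,1)$ is a switching threshold, while $r_*=4\eta\Gamma$. Their conclusion suggests, without proof, that rates arbitrarily close to $r_*$ are reachable and that other codes can be treated. They also report a tradeoff: raising $\alpha$ can improve the logical fidelity, but it degrades the rate estimate.

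The same authors extended the method to eigenstates of a nondegenerate observable, with an unspecified positive rate \cite{CSR20}. For feedback without added noise, exponential stabilization of entangled states and of subspaces is established in \cite{LAM,LA,LD}. These results bound almost sure Lyapunov exponents, which do not control the rare slow trajectories that dominate a mean. Other exponential results rely on engineered dissipation \cite{BPT,LGT} or concern discrete time \cite{ABP}. For general stabilizer codes, \cite{GCM} derives exact reduced filters and compares controllers numerically. We know of no earlier proof that noise-assisted feedback can approach $r_*$ in mean, even for the three-qubit code.

In this paper we give such a proof for all qubit stabilizer codes. We keep the setting of the theorem of \cite{CSR19}: arbitrary initial state, exact model, and no disturbance during the correction. With a single noise source of gain $\bs$ active at a time, we obtain the rate
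\begin{equation}\label{eq:rate}
r=\Big(\frac1{r_*}+\frac5{\bs^2}\Big)^{-1}.
\end{equation}
The code enters this formula only through $r_*$, although its size affects the prefactor. No noise-assisted law computed from the measurement record, with total noise power at most $\bs^2$, has a global rate above $\min(r_*,\bs^2)$. For the three-qubit code with equal measurement rates, the limit $r_*$ also holds for laws that know the full state. Finally, the logical error of the correction can be made arbitrarily small without changing $r$.

Noise-driven controls, hysteresis on populations and the reduced filter are taken from \cite{CSR19}; see also \cite{MvH} for hysteresis and \cite{vHM} for syndrome filters. Committing to a recovery once a syndrome is likely enough is also done in \cite{GCM}. The new ingredients are Lemma~\ref{lem:open}(ii), which shows that the confusion created by the noise among competing syndromes costs nothing in rate, and a family of Lyapunov functions that absorbs the remaining losses into the thresholds.

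Section~\ref{sec:model} gives the model and the open-loop estimates. Section~\ref{sec:closed} presents the controller, its convergence, its reduced filter and the converse bounds. Section~\ref{sec:info} treats the logical information.

\begin{rem}[Stochastic calculus]\label{rem:calc}
All equations are in It\=o form, and $\cA V$ denotes the drift of $V$. We use the method of multiple Lyapunov functions \cite{Bra,Kha} as follows. Let a diffusion switch between finitely many modes, at stopping times that do not accumulate. Attach a nonnegative function to each mode, and let $V_t$ be the value of the current one. If $\cA V\le-rV$ between switches and no switch increases $V_t$, then $e^{rt}V_t$ is a nonnegative local supermartingale. Fatou's lemma then gives $\Exp[V_t]\le e^{-rt}V_0$.
\end{rem}

\section{Continuous-time dynamics of stabilizer codes}\label{sec:model}

\subsection{Dynamics of the syndrome populations}

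Let $S_1,\dots,S_m$ be commuting Hermitian Pauli operators on $n$ qubits, not necessarily independent. For $s\in\mathbb F_2^m$ put $\Pi_s=\prod_k\frac12(I+(-1)^{s_k}S_k)$. The code space is the range of $\Pi_0$, and we assume $\Pi_0\ne0,I$. The syndromes form the additive group $G=\{s:\Pi_s\neq0\}$, of cardinality $N\ge2$.

The control Hamiltonians $H_j$ are finitely many Hermitian Pauli operators. Each has a syndrome $h_j\in G$, defined by $H_j\Pi_sH_j=\Pi_{s+h_j}$. We assume throughout that \emph{the $h_j$ are nonzero and generate $G$}. Generation is necessary for global stabilization, since otherwise some syndromes are disconnected from $0$. It always holds for the family of all single-qubit Pauli operators with nonzero syndrome.

Each $S_k$ is measured with strength $\Gamma_k>0$ and efficiency $\eta_k\in(0,1]$, and we write $\kappa_k=\eta_k\Gamma_k$. Each $H_j$ is driven by the input $\sigma_jdB_j$. The model of \cite{CSR19} without disturbances is then
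\begin{equation}\label{eq:sme}
d\rho=\sum_k\Big(\Gamma_k\cD_{S_k}(\rho)dt+\sqrt{\kappa_k}\cM_{S_k}(\rho)dW_k\Big)
+\sum_j\Big(\sigma_j^2\cD_{H_j}(\rho)dt-i\sigma_j[H_j,\rho]dB_j\Big),
\end{equation}
with measurement records $dY_k=2\sqrt{\kappa_k}\tr{S_k\rho}dt+dW_k$. Here $\cD_S(\rho)=S\rho S-\rho$ and $\cM_S(\rho)=S\rho+\rho S-2\tr{S\rho}\rho$, and the $W_k,B_j$ are independent standard Brownian motions.

Let $p_s=\tr{\Pi_s\rho}$ be the population of the syndrome $s$, so that $p_0$ is the population of the code space. Define $a_s\in\mathbb R^m$ by $(a_s)_k=2\sqrt{\kappa_k}(-1)^{s_k}$, and let $\bar a=\sum_sp_sa_s$. From \eqref{eq:sme},
\begin{equation}\label{eq:pop}
dp_s=p_s(a_s-\bar a)\cdot dW+\sum_j\sigma_j^2(p_{s+h_j}-p_s)dt-i\sum_j\sigma_j\tr{\Pi_s[H_j,\rho]}dB_j .
\end{equation}
Distances between signals are invariant under translations of $G$:
\begin{equation}\label{eq:dist}
|a_s-a_{s'}|^2=8\nu(s+s'),\qquad \nu(s):=2\sum_{k:\,s_k=1}\kappa_k .
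\end{equation}
The measurement rate is
\[
r_*:=\min_{s\in G\setminus\{0\}}\nu(s).
\]
The three-qubit code of \cite{CSR19} has $(S_1,S_2,S_3)=(Z_2Z_3,Z_1Z_3,Z_1Z_2)$, $H_j=X_j$ and $N=4$. If all $\kappa_k=\kappa$, then $\nu(s)=r_*=4\kappa$ for all nonzero $s\in G$. This is the open-loop rate found there.

\subsection{Behavior under measurement only}

For $\eps\in[0,1)$ and distinct $x,y\in G$, set
\[
\phi_{xy}=p_x^{(1+\eps)/2}\,p_y^{(1-\eps)/2}.
\]
For $\eps=0$, point (i) below is the open-loop estimate of \cite{CSR19,CSR20}. Point (ii) treats two syndromes that the noise will mix, so that only the sum of their populations is useful.

\begin{lem}\label{lem:open}
Consider \eqref{eq:sme} with all $\sigma_j=0$. Let $x\ne y$ and $h=x+y$. Each population stays either zero or positive. Moreover $\cA F\le-(1-\eps^2)r_*F$ for
\begin{itemize}
\item[(i)] $F=\phi_{xy}$;
\item[(ii)] $F=\sqrt{\phi_{xy}\,(p_c+p_{c+h})}$, where $c\in G\setminus\{x,y\}$.
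\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:pop}, each $p_s$ is its initial value times a stochastic exponential. This proves the first claim and lets us assume $F>0$. A positive sum of populations $P_i$ satisfies $dP_i=P_i(b_i-\bar a)\cdot dW$, where $b_i$ is a convex combination of the corresponding $a_s$. For $F=\prod_iP_i^{\alpha_i}$ with $\sum_i\alpha_i=1$, It\=o's formula gives
\[
-\frac{\cA F}{F}=\frac12\sum_i\alpha_i|b_i-\bar a|^2-\frac12\Big|\sum_i\alpha_i(b_i-\bar a)\Big|^2
=\frac12\sum_{i<i'}\alpha_i\alpha_{i'}|b_i-b_{i'}|^2 .
\]
In case (i) this equals $(1-\eps^2)\nu(h)\geq(1-\eps^2)r_*$.

In case (ii) the weights are $\frac{1+\eps}4,\frac{1-\eps}4,\frac12$. The points are $a_x$, $a_y$ and $b=\beta a_c+(1-\beta)a_{c+h}$ for some $\beta\in[0,1]$. Neither $c$ nor $c+h$ lies in $\{x,y\}$. Hence, for $u\in\{x,y\}$, \eqref{eq:dist} yields
\[
|a_u-b|^2=\beta|a_u-a_c|^2+(1-\beta)|a_u-a_{c+h}|^2-\beta(1-\beta)|a_c-a_{c+h}|^2\ge8r_*-2\nu(h).
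\]
Therefore
\[
-\frac{\cA F}F\ge(1-\eps^2)\frac{\nu(h)}4+\max\Big(0,\;r_*-\frac{\nu(h)}4\Big)\ge(1-\eps^2)r_* .\qedhere
\]
\end{proof}

\section{Error correction via noise-assisted feedback}\label{sec:closed}

\subsection{Controller design}\label{ssec:design}

For a word $w=(j_1,\dots,j_l)$ in the control indices, write $h(w)=h_{j_1}+\dots+h_{j_l}$ and $R_w=H_{j_l}\cdots H_{j_1}$. A \emph{decoder} assigns to each $s\in G$ a word $w_s$ with $h(w_s)=s$, the word $w_0$ being empty. Fix any decoder, and let $L$ be the length of its longest word. For the three-qubit code, majority vote has $L=1$.

The controller waits until one syndrome $s$ is nearly certain, then executes $w_s$ letter by letter. For each letter it applies noise intermittently, until the measurement confirms that the flip has occurred. It starts over if the measurement contradicts its diagnosis.

Choose any gain $\bs>0$ and define $\eps\in(0,1)$ by $\eps^2=5r_*/(5r_*+\bs^2)$. The rate \eqref{eq:rate} then satisfies
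\begin{equation}\label{eq:r}
r=(1-\eps^2)r_*=\eps^2\bs^2/5 .
\end{equation}
Set
\[
z_1=\eps/2,\qquad z_2=3\eps/5,\qquad \lambda=\eps^2/600,\qquad K_l=3(2/\lambda)^l\quad(0\le l\le L).
\]
Choose $\delta$ and define the thresholds $\theta_l$ by
\begin{equation}\label{eq:thresholds}
0<\delta\le\big(2N^{3/2}K_L\big)^{-2/\eps},\qquad\theta_{L+1}=\delta,\qquad\theta_l=(\theta_{l+1}/4)^{1/\eps}\quad(1\le l\le L).
\end{equation}

The modes are \emph{search}, \emph{hold}, and two modes $(w,\on)$, $(w,\off)$ for each nonempty suffix $w$ of a decoder word. For such a suffix $w=(j,w')$, of length $l$, we always write
\[
x=h(w),\qquad y=h(w')=x+h_j,\qquad Q=p_x+p_y,\qquad z=(p_x-p_y)/Q .
\]
In hold we put $Q=p_0$. In the mode $(w,\on)$ we take $\sigma_j=\bs$. All other gains, and all gains in the other modes, are zero. To \emph{start} a word $w$ means to enter $(w,\on)$ if $w$ is nonempty, and hold if it is empty.

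The initial mode is search. The following rules apply as soon as their condition holds, including at $t=0$.
\begin{enumerate}
\item In search: if $p_s\ge1-\delta$ for some $s$, start $w_s$.
\item In $(w,\on)$: if $z\le z_1$, go to $(w,\off)$.
\item In $(w,\off)$: if $z\ge z_2$, go to $(w,\on)$.
\item In $(w,\off)$: if $p_x\le\theta_lp_y$, start $w'$.
\item In any mode but search: if $Q\le4/5$, return to search. This rule has priority.
\end{enumerate}

\subsection{Closed-loop exponential convergence}

We first define the Lyapunov functions. For $w=(j,w')$ let
\[
\Sigma=\sum_{\{c,c+h_j\}\ne\{x,y\}}\sqrt{p_c+p_{c+h_j}},\qquad \Sigma'=\sum_{c\notin\{x,y\}}\sqrt{p_c},
\]
where each unordered pair is counted once. Then $\sqrt{1-Q}\le\Sigma\le\Sigma'\le\sqrt2\,\Sigma$. Write
\[
\phi_{xy}=\tfrac Q2f(z),\qquad f(z)=(1+z)^{(1+\eps)/2}(1-z)^{(1-\eps)/2}.
\]
While the noise is on, we replace $\phi_{xy}$ by the following linear form in $(p_x,p_y)$:
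\[
\psi=\tfrac Q2g(z),\qquad g(z)=f(z_2)\,\frac{1+\mu(z-z_1)}{1+\mu(z_2-z_1)},\qquad\mu=\frac{2\eps}5 .
\]
The functions attached to the modes are
\begin{align*}
V_{\rm search}&=\frac1N\sum_{s}\sum_{s'\ne s}\phi_{ss'},\qquad\qquad V_{\rm hold}=K_0\sum_{c\ne0}\sqrt{p_0p_c},\\
V_{w,\on}&=K_l\Big(\sqrt{\theta_{l+1}}\;\psi+\sqrt\psi\;\Sigma\Big),\\
V_{w,\off}&=K_l\Big(\sqrt{\theta_{l+1}}\;\phi_{xy}+\sqrt{\phi_{xy}}\;\Sigma\Big)+\lambda K_l\Big(\sqrt{\theta_{l+1}}\;\phi_{yx}+\sqrt{p_y}\;\Sigma'\Big).
\end{align*}
The asymmetry $\eps$ of the exponents has two roles. It makes $f$ increasing on $[0,\eps]$, so that the noise is useful there. It also leaves $V_{\rm search}$ of order $\delta^{(1-\eps)/2}$ at the end of a search, whereas the next function is of order $\delta^{1/2}$. For small $\delta$, this gap pays for the constants $K_l$.

\begin{thm}\label{thm:main}
Consider \eqref{eq:sme} under the assumptions of Section~\ref{sec:model}, with the feedback of Section~\ref{ssec:design} for any decoder and any $\bs>0$. The closed loop is well posed, and for every initial state and all $t\ge0$,
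\begin{equation}\label{eq:main}
\Exp\Big[\sqrt{1-p_0(t)}\Big]\le C\,e^{-rt}\sqrt{1-p_0(0)},\qquad r=\Big(\frac1{r_*}+\frac5{\bs^2}\Big)^{-1},\quad C=\frac1{\theta_1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:aux}
\Exp\Big[\sqrt{1-p_0(t)}\Big]\le\sqrt Ce^{-rt},\qquad\PP(\text{the mode at time $t$ is not hold})\le\sqrt Ce^{-rt}.
\end{equation}
\end{thm}

\begin{proof}
We check the conditions of Remark~\ref{rem:calc}, then compare $V$ with $\sqrt{1-p_0}$.

\smallskip\noindent\emph{Step 1: well-posedness.}
When a word is started, the population of its syndrome exceeds $3/4$. Indeed, it is at least $1-\delta$ under rule 1, and it equals $Q/(1+\theta_l)$ with $Q>4/5$ under rule 4. A nonempty word therefore starts with $z>1/2>z_1$. By continuity of the paths, the following facts hold up to and including the switching times:
\begin{itemize}
\item $Q>3/4$ in every mode but search;
\item $z\ge z_1$ in $(w,\on)$;
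\item $z\le z_2$ and $p_x\ge\theta_lp_y$ in $(w,\off)$, so that $p_y\ge Q/5$ there;
\item $\max_sp_s\le1-\delta$ in search, unless rule 1 applies at $t=0$.
\end{itemize}
In this last case we define $V_0$ after the initial switch. Rules 2, 3 and 4 are triggered with equality. Rule 5 is triggered with $3/4<Q\le4/5$, hence with $\max_sp_s\le4/5$.

Within a mode the gains are constant, so \eqref{eq:sme} has a unique solution \cite{BG}. We concatenate these solutions. The coefficients of \eqref{eq:pop} are bounded, so $p$ would almost surely have a limit at a finite accumulation point of switching times. However, each completed search following rule 5 raises $\max_sp_s$ from at most $4/5$ to $1-\delta$. Between two searches at most $L+1$ words are started, and each on/off cycle within a word moves $z$ by $\eps/10$ while $Q>3/4$. Infinitely many switches would thus prevent $p$ from converging, and the switching times do not accumulate.

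\smallskip\noindent\emph{Step 2: properties of $\psi$.}
Since $(\log f)'(z)=(\eps-z)/(1-z^2)$, we have
\[
\log\frac{f(z_2)}{f(z_1)}\ge\int_{z_1}^{z_2}(\eps-z)\,dz=\frac{9\eps^2}{200},\qquad
\log\frac{g(z_2)}{g(z_1)}\le\mu(z_2-z_1)=\frac{8\eps^2}{200}.
\]
As $g(z_2)=f(z_2)$, this gives $g(z_1)\ge e^{3\lambda}f(z_1)\ge f(0)=1$. Also $g$ is increasing, and $g(1)\le(1+z_2)(1+\mu(1-z_2))\le\frac85\cdot\frac76<2$. In summary,
\begin{equation}\label{eq:psi}
\psi=\phi_{xy}\ \text{ if }z=z_2,\qquad\psi\ge e^{3\lambda}\phi_{xy}\ \text{ if }z=z_1,\qquad Q/2\le\psi\le Q\ \text{ if }z\ge z_1 .
\end{equation}

\smallskip\noindent\emph{Step 3: decay within each mode.}
In the modes without noise, $\cA V\le-rV$ follows term by term from Lemma~\ref{lem:open} and \eqref{eq:r}. For the terms of the form $\sqrt{p_sp_c}$ we use the lemma with $\eps=0$.

In $(w,\on)$, the operator $H_j$ commutes with each $\Pi_c+\Pi_{c+h_j}$. Each pair sum $P=p_c+p_{c+h_j}$, including $Q$, thus has zero drift and no $dB_j$ term, and it stays either zero or positive. By \eqref{eq:pop}, $\cA(Qz)=-2\bs^2Qz$. Using $z\ge z_1$ and $\mu z_1=\eps^2/5<1$, we get
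\[
\cA\psi=-2\bs^2\frac{\mu z}{1+\mu(z-z_1)}\,\psi\le-2\bs^2\mu z_1\psi=-2r\psi .
\]
The map $(\psi,P)\mapsto\sqrt{\psi P}$ is concave, so its second-order It\=o terms are nonpositive, both for $dW$ and for $dB_j$. Hence
\[
\cA\sqrt{\psi P}\le\tfrac12\sqrt{P/\psi}\;\cA\psi\le-r\sqrt{\psi P},
\]
and $\cA V_{w,\on}\le-rV_{w,\on}$.

\smallskip\noindent\emph{Step 4: no switch increases $V$.}
By \eqref{eq:psi}, just after a word $w$ of length $l\ge0$ is started,
\begin{equation}\label{eq:start}
V\le K_l\Big(\sqrt{\theta_{l+1}}+\sum_{c\ne h(w)}\sqrt{p_c}\Big).
\end{equation}
Furthermore, whenever $\max_sp_s\le1-\delta$,
\begin{equation}\label{eq:search}
2K_L\sqrt{N\delta}\le\frac{\delta^{(1-\eps)/2}}N\le V_{\rm search}\le1 .
\end{equation}
The first inequality is \eqref{eq:thresholds}. The second follows from $\sum_{s'\ne s}p_{s'}^{(1-\eps)/2}\ge(1-p_s)^{(1-\eps)/2}$ and $\sum_sp_s^{(1+\eps)/2}\ge1$. The third follows from $\phi_{ss'}\le\frac{1+\eps}2p_s+\frac{1-\eps}2p_{s'}$. We now examine the five rules.

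\emph{Rule 1.} By \eqref{eq:start} and the Cauchy--Schwarz inequality, the new value is at most $K_L(\sqrt\delta+\sqrt{N\delta})\le2K_L\sqrt{N\delta}$. By \eqref{eq:search}, this is at most the old value.

\emph{Rule 2.} Here $z=z_1>0$, so $p_y\le\phi_{yx}\le\phi_{xy}$. Using $\Sigma'\le\sqrt2\,\Sigma$, then \eqref{eq:psi} and $e^{3\lambda/2}\ge1+\sqrt2\lambda$, we obtain
\[
V_{w,\off}\le K_l\Big((1+\lambda)\sqrt{\theta_{l+1}}\,\phi_{xy}+(1+\sqrt2\lambda)\sqrt{\phi_{xy}}\,\Sigma\Big)\le V_{w,\on}.
\]

\emph{Rule 3.} Here $\psi=\phi_{xy}$, so $V_{w,\on}\le V_{w,\off}$.

\emph{Rule 4.} Throughout $(w,\off)$ we have $\phi_{yx}\ge\theta_l^{(1-\eps)/2}p_y$. Since $\lambda K_l=2K_{l-1}$ and $\sqrt{\theta_{l+1}}=2\theta_l^{\eps/2}$, the second half of $V_{w,\off}$ gives
\begin{equation}\label{eq:off}
V_{w,\off}\ge2K_{l-1}\Big(2\sqrt{\theta_l}\,p_y+\sqrt{p_y}\,\Sigma'\Big).
\end{equation}
At the switch, $p_y>3/4$ and $p_x\le\theta_l$. The old value is therefore at least $K_{l-1}(\sqrt{\theta_l}+\sqrt{p_x}+\Sigma')$, which is the bound \eqref{eq:start} for $w'$.

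\emph{Rule 5.} The new value is at most $1$ by \eqref{eq:search}, and $\sqrt{Q(1-Q)}\ge2/5$. In hold, the old value is at least $3\sqrt{Q(1-Q)}>1$. In $(w,\on)$, it is at least $K_1\sqrt{Q(1-Q)/2}>1$. In $(w,\off)$, by \eqref{eq:off}, it is at least $6\sqrt{Q(1-Q)/5}\ge12/(5\sqrt5)>1$.

Remark~\ref{rem:calc} now gives $\Exp[V_t]\le e^{-rt}V_0$.

\smallskip\noindent\emph{Step 5: comparison with $\sqrt{1-p_0}$.}
Outside hold we have $V\ge\sqrt{\theta_1}$. This follows from \eqref{eq:search} in search, from $\psi\ge3/8$ in $(w,\on)$, and from \eqref{eq:off} with $p_y\ge3/20$ in $(w,\off)$. In hold, $V\ge3\sqrt{p_0(1-p_0)}\ge\sqrt{1-p_0}$. Thus $\sqrt C\,V$ dominates both $\sqrt{1-p_0}$ and the indicator of not being in hold. Also $V_0\le1$, by \eqref{eq:search} or, if rule 1 applies at $t=0$, because $2K_L\sqrt{N\delta}\le1$. This proves \eqref{eq:aux}.

Finally, $V_0\le\delta^{-1/2}\sqrt{1-p_0(0)}$. If $1-p_0(0)>\delta$, this follows from $V_0\le1$. Otherwise the loop begins in hold, where $V_0\le3\sqrt{N(1-p_0(0))}$, and $3\sqrt N\le\delta^{-1/2}$. Since $\delta\ge\theta_1$, we obtain \eqref{eq:main}.
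\end{proof}

Let us compare with \cite{CSR19} on the three-qubit code with $\kappa_k=\kappa$. The Lyapunov function used there lies between $3\sqrt{1-p_0}$ and $3\sqrt2\sqrt{1-p_0}$, so both theorems bound the same quantity up to constants. With threshold $\alpha\in(\frac12,1)$ and gain $\bs^2=6c\kappa/(2\alpha-1)$, where $c>0$ is a design parameter, the rate certified there satisfies $r_{\rm old}\le\kappa\min(c,4\sqrt2(1-\alpha)^2)$. At the same gain,
\[
\frac{r_{\rm old}}r=\frac{r_{\rm old}}{4\kappa}+\frac{5r_{\rm old}}{\bs^2}\le\sqrt2(1-\alpha)^2+\frac56(2\alpha-1)\le\frac56 .
\]
The new rate is thus larger for all parameter values. For the values $\alpha=0.95$, $c=3/2$ simulated in \cite{CSR19}, we get $r=4\kappa/3$, against $r_{\rm old}<0.0142\,\kappa$.

The price is the prefactor. In this example, with the largest allowed $\delta$, we have $\log C\approx36$. This amounts to a delay of about $27/\kappa$, to be compared with the time constant $1/r_{\rm old}>70/\kappa$. In general $\log C\le\eps^{-L}\big(\log(1/\delta)+L\log4\big)$.

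\subsection{Reduced quantum filter}\label{ssec:filter}

Computing $\rho_t$ requires the full density matrix and the realization of $B$. The controller needs neither. Call a law \emph{record-based} if its gains are bounded and progressively measurable for the filtration $\cY_t$ of $Y$.

We use the standard linear form of \eqref{eq:sme}, see \cite{BG}. Under a reference probability, with expectation $\Exp_0$, the processes $Y$ and $B$ are independent Brownian motions. Let $\trho$ solve \eqref{eq:sme} from $\rho_0$, with $\cM_{S_k}(\rho)dW_k$ replaced by $(S_k\trho+\trho S_k)dY_k$. Then $\rho_t=\trho_t/\tr{\trho_t}$, and the physical probability up to time $t$ has density $\tr{\trho_t}$.

For a record-based law, conditioning this linear equation on $\cY_t$ removes its $dB$ terms. The variables $q_s=\Exp_0[\tr{\Pi_s\trho_t}\mid\cY_t]$ therefore obey the closed classical system
\begin{equation}\label{eq:filter}
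dq_s=q_s\,a_s\cdot dY+\sum_j\sigma_j^2(q_{s+h_j}-q_s)\,dt,\qquad s\in G .
\end{equation}
By Bayes' formula, $\hrho_t=\Exp[\rho_t\mid\cY_t]$ has populations $\hat p_s=q_s/\sum_cq_c$. It solves \eqref{eq:sme} without the $dB$ terms, driven by the innovation Brownian motion $dY-\sum_s\hat p_sa_s\,dt$ in place of $dW$.

\begin{thm}\label{thm:filter}
Run the feedback of Section~\ref{ssec:design} on the normalized solution of \eqref{eq:filter}, instead of on $p$.
\begin{itemize}
\item[(i)] If the filter starts at $q_s(0)=p_s(0)$, then \eqref{eq:main} and \eqref{eq:aux} still hold.
\item[(ii)] If it starts at $q_s(0)=1/N$, then $\Exp\big[\sqrt{1-p_0(t)}\big]\le N\sqrt Ce^{-rt}$ for every initial state $\rho_0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) The $dB$ terms entered the proof of Theorem~\ref{thm:main} only through a nonpositive It\=o correction, so that proof applies to $\hrho$. Jensen's inequality gives $\Exp\sqrt{1-p_0}\le\Exp\sqrt{1-\hat p_0}$.

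(ii) The gains are now a fixed functional of $Y$. Let $q'$ solve \eqref{eq:filter} with these gains and $q'_s(0)=p_s(0)\le Nq_s(0)$. This equation is linear and preserves nonnegativity, so $q'\le Nq$ at all times. By Jensen's inequality and the change of measure,
\[
\Exp\sqrt{1-p_0}\le\Exp_0\Big[\Big(\sum_sq'_s\sum_{s\ne0}q'_s\Big)^{1/2}\Big]\le N\,\Exp_0\Big[\Big(\sum_sq_s\sum_{s\ne0}q_s\Big)^{1/2}\Big].
\]
The last expectation is $\Exp\sqrt{1-\hat p_0}$ for the initial state $I/2^n$. It is at most $\sqrt Ce^{-rt}$ by the proof of (i).
\end{proof}

\subsection{Optimality of the rate}

The actuators and the measurement each impose a speed limit. Point (ii) below adapts the classical bound for testing between two Gaussian signals, for which $r_*$ is the Chernoff exponent \cite{Che}. Point (iii) follows the idea, from work on rapid purification \cite{Jac,CWJO}, of tracking the impurity of the state.

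\begin{thm}\label{thm:converse}
Consider \eqref{eq:sme} with arbitrary bounded progressively measurable gains.
\begin{itemize}
\item[(i)] If $\sum_j\sigma_j^2\le\bs^2$, then $\Exp[1-p_0(t)]\ge e^{-\bs^2t}(1-p_0(0))$.
\item[(ii)] If the law is record-based and $p_s(0)=1/N$ for all $s$, then
\[
\Exp[1-p_0(t)]\ge\tfrac12\operatorname{erfc}\big(\sqrt{r_*t}\big)=e^{-r_*t+o(t)}.
\]
\item[(iii)] For the three-qubit code with $\kappa_k=\kappa$ and $\rho_0=(I+X_1X_2X_3)/8$, we have $\Exp\big[\sqrt{1-p_0(t)}\big]\ge\sqrt{3/8}\,e^{-4\kappa t}$. This holds even if the gains depend on $B$ and a bounded feedback Hamiltonian $\sum_ju_j(t)X_j$ is added.
\end{itemize}
\end{thm}

\begin{proof}
(i) By \eqref{eq:pop}, $\cA p_0\le\sum_j\sigma_j^2p_{h_j}\le\bs^2(1-p_0)$.

(ii) Fix $T>0$ and $s_*\in G$ with $\nu(s_*)=r_*$. Let $\varphi$ be the standard normal density, and put
\[
\Phi_\tau(u,v)=\int_{\mathbb R}\min\Big(u\,\varphi\big(\zeta-\sqrt{2r_*\tau}\big),\;v\,\varphi\big(\zeta+\sqrt{2r_*\tau}\big)\Big)d\zeta,\qquad
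F_t(q)=\frac12\sum_{s}\Phi_{T-t}(q_s,q_{s+s_*}).
\]
With zero gains, $q_s(\tau)/q_s(0)$ is the likelihood ratio of $\mathcal N(\tau a_s,\tau I)$ to $\mathcal N(0,\tau I)$, evaluated at $Y_\tau$. By \eqref{eq:dist}, $\Phi_\tau(u,v)$ is then equal to $\Exp_0[\min(q_s(\tau),q_{s+s_*}(\tau))]$ for the initial values $(u,v)$. So $F_t(q(t))$ has zero drift under the reference probability when the gains vanish.

With arbitrary gains, $q$ stays positive, $F_t$ is smooth there for $t<T$, and the drift is
\[
\sum_j\sigma_j^2\,\nabla F_t(q)\cdot(q_{\,\cdot+h_j}-q).
\]
Each term is nonnegative, because $F_t$ is concave and $F_t(q_{\,\cdot+h_j})=F_t(q)$. The gradient of $F_t$ is bounded, so $F_t(q(t))$ is a submartingale, up to time $T$ by continuity. Finally, $F_T(q)$ is the sum of $\min(q_s,q_{s+s_*})$ over the unordered pairs $\{s,s+s_*\}$, hence at most $\sum_{s\ne0}q_s$. Therefore
\[
\Exp[1-p_0(T)]=\Exp_0\Big[\sum_{s\ne0}q_s(T)\Big]\ge F_0(q(0))=\tfrac12\Phi_T(1,1)=\tfrac12\operatorname{erfc}\big(\sqrt{r_*T}\big).
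\]

(iii) The state remains supported on the $+1$ eigenspace of $X_1X_2X_3$, on which each $\Pi_s$ has rank one. In the corresponding basis, put
\[
D=\tr\trho^2-\tr{\trho^{\,2}}=\sum_{s\ne s'}D_{ss'},\qquad D_{ss'}=\trho_{ss}\trho_{s's'}-|\trho_{ss'}|^2\ge0 .
\]
The control terms generate a unitary conjugation, so they do not contribute to $dD$. Let $v_{ss'}=a_s+a_{s'}$ and $\Gamma_{ss'}=2\sum_{k:\,s_k\ne s'_k}\Gamma_k$. The measurement contributes $\trho_{ss'}(\frac12v_{ss'}\cdot dY-\Gamma_{ss'}dt)$ to $d\trho_{ss'}$. For $s\ne s'$ we have $\Gamma_{ss'}\ge r_*=4\kappa$ and $a_s\cdot a_{s'}=\frac14|v_{ss'}|^2-2r_*$. It\=o's formula gives
\[
dD=\sum_{s\ne s'}D_{ss'}\Big(v_{ss'}\cdot dY+\big(\tfrac14|v_{ss'}|^2-2r_*\big)dt\Big)+2\sum_{s\ne s'}(\Gamma_{ss'}-r_*)|\trho_{ss'}|^2dt .
\]
The last sum is nonnegative, so $D$ dominates a positive stochastic exponential. Write $\langle\cdot\rangle$ for the average with weights $D_{ss'}/D$. The drift of $\sqrt D$ is at least
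\[
\Big(\tfrac18\langle|v|^2\rangle-\tfrac18|\langle v\rangle|^2-r_*\Big)\sqrt D\ge-r_*\sqrt D ,
\]
and its diffusion coefficient is bounded by a multiple of the square-integrable process $\tr\trho$. Hence
\[
\Exp\sqrt{1-\tr{\rho_t^2}}=\Exp_0\sqrt{D_t}\ge\sqrt{3/4}\,e^{-r_*t}.
\]
We conclude with $1-\tr{\rho^2}\le1-p_0^2\le2(1-p_0)$.
\end{proof}

Let $r_{\rm opt}(\bs)$ be the supremum of the exponential decay rates of $\Exp\sqrt{1-p_0}$ that record-based laws with $\sum_j\sigma_j^2\le\bs^2$ can guarantee for all initial states. Since $1-p_0\le\sqrt{1-p_0}$, Theorems~\ref{thm:filter} and~\ref{thm:converse} give, for every code,
\[
r\le r_{\rm opt}(\bs)\le\min(r_*,\bs^2)\le6r,\qquad\lim_{\bs\to\infty}r_{\rm opt}(\bs)=r_* .
\]
The same bounds hold for the optimal rate of the mean infidelity $\Exp[1-p_0]$.

\section{On the recovery of quantum information}\label{sec:info}

Reaching the code space is useful only if the encoded state survives. The natural benchmark is the discrete-time correction defined by the decoder,
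\[
\cR(\rho)=\sum_{s\in G}R_{w_s}\Pi_s\,\rho\,\Pi_sR_{w_s}^\dagger .
\]
If $\rho_0$ results from a code state through errors that the decoder corrects, then $\cR(\rho_0)$ is that code state. The next result shows that the closed loop reproduces $\cR$ up to $O(\delta)$. Recall that $\delta$ can be chosen arbitrarily small without changing $r$.

\begin{thm}\label{thm:info}
In the setting of Theorem~\ref{thm:main} or of Theorem~\ref{thm:filter}(i), for every initial state and all $t\ge0$,
\begin{equation}\label{eq:info}
\tfrac12\big\|\Exp[\rho_t]-\cR(\rho_0)\big\|_1\le7\delta+3\sqrt Ce^{-rt}.
\end{equation}
In the setting of Theorem~\ref{thm:filter}(ii), where the controller does not know $\rho_0$, the map $\Lambda_t:\rho_0\mapsto\Exp[\rho_t]$ is a quantum channel, and
\[
\tfrac12\|\Lambda_t-\cR\|_\diamond\le2^n\big(7\delta+3\sqrt Ce^{-rt}\big).
\]
\end{thm}

\begin{proof}
We prove \eqref{eq:info} for $\rho$. With the reduced filter the same argument applies to $\hrho$, which has the same mean. Take an operator $0\le O\le\Pi_0$, and set $O_w=R_w^\dagger OR_w$. Then $0\le O_w\le\Pi_{h(w)}$, so $O_w$ commutes with all $S_k$. For $w=(j,w')$ we have $O_w=H_jO_{w'}H_j$, so $O_w+O_{w'}$ also commutes with $H_j$. Define
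\[
M_t=\begin{cases}\sum_s\tr{O_{w_s}\rho_t}&\text{in search},\\ \tr{(O_w+O_{w'})\rho_t}&\text{in $(w,\on)$ and $(w,\off)$},\\ \tr{O\rho_t}&\text{in hold}.\end{cases}
\]
This process lies in $[0,1]$ and has zero drift between switches. At $t=0$, before any switch, it equals $\tr{O\,\cR(\rho_0)}$.

Let $\tau$ be the time of the first use of rule 5. Evaluate $M_\tau$ in the mode being left, so that $M_\tau\le Q\le4/5$. Until then, rule 1 is used at most once and lowers $M$ by at most $\delta$. Rule 4 is used at most once for each length $l$ and lowers $M$ by at most $p_x\le\theta_l$. Rules 2 and 3 leave $M$ unchanged. Since $\theta_l\le\theta_{l+1}/4$,
\[
\Exp[M_{t\wedge\tau}]\ge\tr{O\,\cR(\rho_0)}-\tfrac43\delta .
\]
For $O=\Pi_0$ this gives $1-\frac15\PP(\tau\le t)\ge1-\frac43\delta$, that is, $\PP(\tau\le t)\le\frac{20}3\delta$. For general $O$, we have $M_{t\wedge\tau}=\tr{O\rho_t}$ when $\tau>t$ and the mode is hold. With \eqref{eq:aux}, it follows that
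\[
\Exp[\tr{O\rho_t}]\ge\Exp[M_{t\wedge\tau}]-\tfrac45\PP(\tau\le t)-\sqrt Ce^{-rt}\ge\tr{O\,\cR(\rho_0)}-\tfrac{20}3\delta-\sqrt Ce^{-rt}.
\]
Now let $0\le A\le I$ and take $O=\Pi_0A\Pi_0$. Then $\tr{A\,\cR(\rho_0)}=\tr{O\,\cR(\rho_0)}$. The Cauchy--Schwarz inequality gives $\tr{A\rho_t}\ge\tr{O\rho_t}-2\sqrt{1-p_0(t)}$. Using \eqref{eq:aux} again and maximizing over $A$ proves \eqref{eq:info}.

None of these arguments changes if an idle reference system is attached. When the filter starts from the uniform distribution, the gains are a fixed functional of $Y$. Hence $\Lambda_t(\rho_0)=\Exp_0[\trho_t]$ is linear, completely positive and trace preserving. A maximally entangled state $|\Omega\rangle$ with $n$ reference qubits has uniform populations, so \eqref{eq:info} applies to it. Every pure state of the doubled system has the form $(I\otimes T)|\Omega\rangle$ with $\|T\|^2\le2^n$, which gives the bound in diamond norm.
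\end{proof}

\section{Conclusion}

Controls made of pure noise, whose realization the controller never reads, can stabilize any qubit stabilizer code at a mean rate arbitrarily close to the measurement rate. This confirms the suggestion made in \cite{CSR19}, and no record-based noise-assisted law can do better. When correcting an initial error, the tradeoff between speed and logical fidelity can be confined to the prefactor.

Two limitations remain. Our thresholds are very small, and the delay $(\log C)/r$ grows quickly with the word length $L$ and as $r$ approaches $r_*$; we do not claim that this growth is necessary. Also, like the main theorem of \cite{CSR19}, our results do not cover errors that keep occurring while the loop runs. The thresholds would then have to be matched to the error rate, and we leave open the resulting logical lifetime.

\end{document}
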